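# A Short Proof of the Exponential Gap Between Sum-Product and Sum-Product-Quotient Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharir and Shashua proved that Sum-Product-Quotient Networks (SPQNs) can be exponentially smaller than decomposable and complete Sum-Product Networks (SPNs), using distributions on triangle-free graphs. We give a short, self-contained proof of this separation. For the lower bound, we show that each member of a family of complete bipartite graphs needs a weight of the SPN to itself. On $M$ vertices this gives size at least $2^{M/2-O(\log M)}$, where the original argument gives $2^{M/30240}$. For the upper bound, we simplify the original SPQN and reduce its size from $O(M^4)$ to $O(M^3)$.

## 1 Introduction

Sum-Product Networks (Poon and Domingos, 2011) represent a probability function by a circuit of weighted sums and products. Two structural conditions, decomposability and completeness, make inference in such a circuit tractable. They also limit what it can express: Martens and Medabalimi (2014) showed that the uniform distribution on the spanning trees of a complete graph needs SPNs of exponential size.

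Sharir and Shashua (2018) added quotient nodes and relaxed both conditions. Their main result, Theorems 2 and 3 of their paper, is an exponential separation. Every distribution whose support is the set of triangle-free graphs needs exponentially large SPNs, even as a limit, while one such distribution has a tractable SPQN of polynomial size. Their lower bound imports a structure theorem for SPNs, a count of two-coloured triangles, and an estimate for random spanning trees.

In this paper we prove the full separation without these tools. If two complete bipartite graphs are produced through a common node of an SPN, the parts below that node can be exchanged. Unless the graphs already agree in a strong sense, the exchange creates a triangle. One walk down from the root then finds, for each graph, a weight that none of the others uses.

Sec. 2 recalls SPNs and sec. 3 recalls SPQNs. Sec. 4 states the two halves of the separation, and sec. 5 compares the argument with earlier work. The complete proofs are in app. A and rely on no outside results.

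## 2 Preliminaries

An SPN over binary variables $x_1,\dots,x_N$ is a rooted directed acyclic graph whose leaves are indicators $\mathbb I[x_i=0]$ and $\mathbb I[x_i=1]$. On the special input $x_i=*$, both indicators equal $1$. Each internal node computes either the product of its children or a sum of them with positive weights.

We write $\Psi_v$ for the function computed at $v$, and $\Psi$ for the output. The *scope* $\operatorname{sc}(v)$ is the set of variables with an indicator at or below $v$. We call the arcs of the network *wires*. The *size* is the number of internal nodes, and fan-in is unrestricted. We merge identical leaves, as well as parallel wires into a sum.

**Definition 1.** An SPN is *complete* if the children of each sum have equal scopes, and *decomposable* if the children of each product have pairwise disjoint scopes. It is *D&C* if both hold.

Like Sharir and Shashua, we take the weights at each sum to add up to $1$. This loses nothing (Peharz et al., 2015). If $Z_v$ is the sum of $\Psi_v$ over all binary assignments to $\operatorname{sc}(v)$, then replacing each weight $w_{vc}$ by $w_{vc}Z_c/Z_v$ normalizes the weights and turns each $\Psi_v$ into $\Psi_v/Z_v$.

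**Definition 2.** A *parse tree* of a D&C SPN is obtained by starting at the root and recursively keeping one child of each sum and all children of each product.

By D&C, the subtree of a parse tree at $v$ has exactly one leaf for each variable of $\operatorname{sc}(v)$. Thus a parse tree *spells* an assignment. Since the weights are positive, $\Psi(\mathbf x)>0$ exactly when some parse tree spells $\mathbf x$. Replacing the subtree at $v$ in one parse tree by that of another gives the following.

> **Exchange property.** If parse trees spelling $\mathbf x$ and $\mathbf y$ both contain $v$, then $\Psi$ is positive on the assignment that equals $\mathbf x$ on $\operatorname{sc}(v)$ and $\mathbf y$ elsewhere.

## 3 Sum-Product-Quotient Networks

This section recalls the model of Sharir and Shashua (2018), which is needed only for the upper bound.

An SPQN may also contain quotient nodes $v$, each with a numerator child $\operatorname{nu}(v)$ and a denominator child $\operatorname{de}(v)$. The *effective scope* $\operatorname{eff}(v)$ is the scope at a leaf, the union of the children's effective scopes at a sum or product, and $\operatorname{eff}(\operatorname{nu}(v))\setminus\operatorname{eff}(\operatorname{de}(v))$ at a quotient. The *conditioning scope* is $\operatorname{cond}(v)=\operatorname{sc}(v)\setminus\operatorname{eff}(v)$.

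**Definition 3.** An SPQN is *tractable* if it has the following three properties.

1. *Conditional completeness.* The children of each sum have equal effective scopes.
2. *Conditional decomposability.* The children of each product have disjoint effective scopes and an acyclic dependency graph. This graph has an arc $c\to c'$ whenever $\operatorname{eff}(c)$ meets $\operatorname{cond}(c')$.
3. *Conditional soundness.* At each quotient $v$, the effective and conditioning scopes of the denominator are contained in the respective scopes of the numerator. On all inputs in $\{0,1,*\}^N$, the denominator is positive and equals the sum of the numerator over the binary assignments to $\operatorname{eff}(v)$.

Soundness is *strong* if the denominator also equals the numerator with the variables of $\operatorname{eff}(v)$ set to $*$.

These conditions make each $\Psi_v$ sum to $1$ over $\operatorname{eff}(v)$. The argument, which is Sharir and Shashua's, is an induction from the leaves. A sum averages functions of total mass $1$. At a product, sum out the children in reverse topological order. At a quotient, the denominator does not depend on $\operatorname{eff}(v)$ and is the total mass of the numerator.

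### 3.1 Conditional Mixing Operator

The separation also holds for networks assembled from a single kind of block.

**Definition 4.** A *Conditional Mixing Operator* (CMO) computes

$$
\frac{\sum_{i=1}^{\gamma} w_iA_iB_i}{\sum_{i=1}^{\gamma} w_iA_i},
$$

where the $w_i$ are positive and add up to $1$, each $A_i$ is a product of $\alpha\ge0$ children, and each $B_i$ is a product of $\beta\ge1$ children. It is *valid* if:

1. Its children are valid CMOs, or else $(\alpha,\beta,\gamma)=(0,1,2)$ and its children are the two indicators of one variable.
2. Its sums are conditionally complete and its products are conditionally decomposable, with no dependency arc from $B_i$ to $A_i$.
3. All the $B_i$ have the same effective scope.

For $\alpha=0$ the denominator is $1$, so ordinary sums ($\beta=1$) and products ($\gamma=1$) are CMOs.

## 4 Analysis of Expressive Efficiency

Let $M\ge3$, and encode a graph on $[M]=\{1,\dots,M\}$ by its $N=\binom M2$ edge variables $\mathbf E=(E_{ij})_{i<j}$. A probability function $d$ is a *strictly positive distribution on triangle-free graphs* if $d(\mathbf E)>0$ exactly when $\mathbf E$ has no triangle. No such distribution is a limit of small SPNs.

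**Theorem 1.** *Let $d$ be any strictly positive distribution on triangle-free graphs on $M$ vertices. If $d$ is a pointwise limit of D&C SPNs of size at most $s$, then*

$$
s(s+2N)\ \ge\ \binom{M-1}{\lfloor (M-1)/2\rfloor}.
$$

*In particular, $s\ge 2^{(M-1)/2}/\sqrt M-N$, which is $2^{\Omega(M)}$.*

*Proof sketch.* By compactness, some D&C SPN of size at most $s$ computes $d$ exactly. Choose a parse tree for each complete bipartite graph in which vertex $M$ has degree $\lfloor (M-1)/2\rfloor$. If two of these trees share a node, the edges at $M$ on which their graphs differ lie all inside its scope or all outside it, since otherwise an exchange creates a triangle. This forces each tree to contain a wire that is in no other. The full proof is in app. A.1. ∎

With quotient nodes, polynomial size suffices.

**Theorem 2.** *Some strictly positive distribution on triangle-free graphs on $M$ vertices is computed exactly by a tractable, strongly conditionally sound SPQN of size $O(M^3)$. The same distribution is a pointwise limit of SPQNs of size $O(M^3)$ composed of valid CMOs.*

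*Proof sketch.* Decide the edges in lexicographic order. Always give the absence of an edge positive weight, and give its presence positive weight unless it closes a triangle. One quotient node normalizes the two weights. The full proof is in app. A.2. ∎

Together, these statements contain Theorems 2 and 3 of Sharir and Shashua, with the same models, size measure and notion of approximation.

## 5 Discussion and Related Works

The closest earlier proof is that of Sharir and Shashua (2018). It uses four results of Martens and Medabalimi (2014):

- A limit of SPNs of size $s$ is a sum of at most $s^2$ products over balanced partitions of the variables (Theorem 39).
- A triangle split by a partition constrains the corresponding product (Proposition 42).
- A balanced partition splits $\Omega(M^3)$ triangles (Lemma 43).
- An exponentially small fraction of spanning trees satisfies that many constraints (Lemma 44).

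We keep only the idea behind the second item. Our proof never balances a partition and makes no probabilistic estimate, and a single split triangle gives the contradiction.

Split triangles go back to Papadimitriou and Sipser (1984) in communication complexity. Jukna and Schnitger (2002) extended their colouring lemma to exponentially many partitions by a probabilistic argument. Ďuriš et al. (2001) proved multi-partition lower bounds for subfunctions of triangle-freeness, and deduced truly exponential bounds for nondeterministic read-once branching programs. Multi-partition bounds transfer to decomposable circuits through balanced rectangle covers (Bova et al., 2016), which remain the standard tool in the area (Kahdian et al., 2027). That route again needs both a decomposition theorem and an analysis of balanced colourings. Our aim is a simpler argument, and we do not claim the best possible exponent.

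Assigning each object its own wire is an idea from monotone arithmetic complexity. The last step of app. A.1 adapts the lower-bound argument for Sidon sets and thin sets (Gashkov and Sergeev, 2012; see Jukna, 2017, for a short account), which descends from Schnorr (1976). Jukna (2016) applies related ideas to tropical circuits. Parse trees are also classical (Jerrum and Snir, 1982). Our contribution is the choice of graphs and the three-edge argument of Claim 1, which let this method act directly on the SPN. We have not found this application in earlier work.

In the upper bound, the product of edge-by-edge conditionals and the perturbation of the indicators are due to Sharir and Shashua. For each edge they build one subnetwork for the event that the edge is safe to add, and another, of quadratic size, for the complementary event. We replace the second by the uniform distribution, which saves a factor of $M$.

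## A Deferred Proofs

### A.1 Proof of Theorem 1

**Passing to the limit.** Ignoring weights, there are finitely many SPNs of size at most $s$, and all weights lie in $[0,1]$. Hence some subsequence of the approximating networks has a fixed structure and convergent weights. By continuity, the limiting weights compute $d$.

Delete the wires of weight zero, and any nodes thereby cut off from the root. Each remaining sum keeps a child, so by completeness no scope changes. We obtain a D&C SPN of size at most $s$ that computes $d$ exactly. Its root has full scope, because $d$ depends on every edge.

**The graphs.** Let $\mathcal F$ be the family of subsets of $[M-1]$ of size $\lfloor (M-1)/2\rfloor$. For $S\in\mathcal F$, let $G_S$ be the complete bipartite graph between $S$ and $[M]\setminus S$, so that $S$ is the neighbourhood of vertex $M$. Since $G_S$ is triangle-free, we can fix a parse tree $T_S$ that spells it.

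For a node $v$, put

$$
I_v=\{a\in[M-1] : E_{aM}\in\operatorname{sc}(v)\}.
$$

Two sets $S,U\in\mathcal F$ *differ inside $v$* if $S\cap I_v\ne U\cap I_v$, and *differ outside $v$* if $S\setminus I_v\neq U\setminus I_v$.

**Claim 1.** *If $T_S$ and $T_U$ both contain $v$, then $S$ and $U$ cannot differ both inside and outside $v$.*

*Proof.* Suppose they do. Since $|S|=|U|$, both $S\setminus U$ and $U\setminus S$ are nonempty. Some $a\in S\setminus U$ and $b\in U\setminus S$ lie on opposite sides of $I_v$, as otherwise the whole symmetric difference would lie on one side. By symmetry, assume $a\in I_v$ and $b\notin I_v$.

By the exchange property, $d$ is positive on the graph that equals $G_S$ on $\operatorname{sc}(v)$ and $G_U$ elsewhere. This graph takes the edge $aM$ from $G_S$ and the edge $bM$ from $G_U$. It also has the edge $ab$, which belongs to both. So it contains a triangle, a contradiction. ∎

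**Each tree has a wire of its own.** Fix $S\in\mathcal F$. Call a node $v$ of $T_S$ *contested* if it lies in some $T_U$ such that $U$ differs from $S$ inside $v$. The root is contested, since $|\mathcal F|\ge2$. A leaf is not, since all trees containing it spell the same value of its variable. Walking down $T_S$, we therefore reach a contested internal node $v$ none of whose children in $T_S$ is contested. Let $U$ witness that $v$ is contested.

If $v$ were a product, then $T_S$ and $T_U$ would contain all its children, and $U$ would differ from $S$ inside one of them. That child would be contested. So $v$ is a sum. Let $c$ be its child in $T_S$, and note that $I_c=I_v$ by completeness.

Suppose that a tree $T_W$, with $W\in\mathcal F$, uses the wire from $c$ to $v$. Since $c$ is not contested, $W$ agrees with $S$ inside $v$. Hence $U$ differs inside $v$ from both $S$ and $W$, and by Claim 1 it agrees with both outside $v$. Thus $S$ and $W$ agree inside and outside $v$, that is, $W=S$.

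The network therefore has at least $|\mathcal F|$ wires. It has at most $s$ internal nodes, each with at most $s+2N$ children, so

$$
(s+N)^2\ \ge\ s(s+2N)\ \ge\ \binom{M-1}{\lfloor (M-1)/2\rfloor}\ \ge\ \frac{2^{M-1}}{M}. \qquad\blacksquare
$$

### A.2 Proof of Theorem 2

**The network.** Write $x_{ij}=\mathbb I[E_{ij}=1]$, $\bar x_{ij}=\mathbb I[E_{ij}=0]$ and $h_{ij}=\frac12x_{ij}+\frac12\bar x_{ij}$. Put $\Phi_{1k}=h_{1k}$ for $1<k\le M$. For $1<j<k\le M$, put

$$
g_{jk}=\prod_{i<j}h_{ij}h_{ik},\qquad
f_{jk}=\prod_{i<j}\left(\tfrac12\bar x_{ij}h_{ik}+\tfrac12h_{ij}\bar x_{ik}\right),\qquad
\Phi_{jk}=\frac{\frac12g_{jk}\bar x_{jk}+\frac12f_{jk}x_{jk}}{\frac12g_{jk}+\frac12f_{jk}}.
$$

The output is $\Phi=\prod_{j<k}\Phi_{jk}$. Each factor has $O(M)$ nodes, so the size is $O(M^3)$.

**Tractability.** Both $g_{jk}$ and $f_{jk}$ are D&C SPNs with scope $\{E_{ij},E_{ik}:i<j\}$. So the numerator and denominator of $\Phi_{jk}$ are D&C SPNs with empty conditioning scopes, and the numerator has the one extra variable $E_{jk}$. The denominator is always positive, because $g_{jk}$ is. It is obtained from the numerator by summing over $E_{jk}$, or equally by setting $E_{jk}=*$. This is strong conditional soundness.

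At the root, the factors have the disjoint effective scopes $\{E_{jk}\}$. The factor $\Phi_{jk}$ conditions only on edges whose first index is less than $j$, so the dependency graph is acyclic. Hence the network is tractable. Summing out the edges in decreasing order of first index removes one factor at a time, which shows directly that $\sum_{\mathbf E}\Phi(\mathbf E)=1$.

**Support.** The factors $\Phi_{1k}$ never vanish. For $j>1$, we have $f_{jk}=0$ exactly when some $i<j$ is adjacent to both $j$ and $k$. Thus $\Phi_{jk}=0$ exactly when $\{i,j,k\}$ is a triangle for some $i<j$. It follows that $\Phi$ is positive exactly on the triangle-free graphs.

**Valid CMOs.** For $0<\varepsilon<1$, replace the leaves $x_{ij}$ and $\bar x_{ij}$ by

$$
(1-\varepsilon)x_{ij}+\varepsilon\bar x_{ij}
\qquad\text{and}\qquad
(1-\varepsilon)\bar x_{ij}+\varepsilon x_{ij},
$$

respectively. These $2N$ new nodes are valid CMOs, and all scopes and effective scopes are unchanged. The sums and products that form $h_{ij}$, $g_{jk}$ and $f_{jk}$ are then valid CMOs with $\alpha=0$.

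Each $\Phi_{jk}$ with $j>1$ is a CMO with $(A_1,A_2)=(g_{jk},f_{jk})$, where $B_1,B_2$ are the two perturbed indicators of $E_{jk}$. It is valid because its numerator and denominator are D&C, no dependency arcs occur in it, and both $B_i$ have effective scope $\{E_{jk}\}$. The root is a conditionally decomposable product of valid CMOs, so it is valid too.

The size is still $O(M^3)$, independently of $\varepsilon$. Since every denominator is positive at $\varepsilon=0$, the output converges pointwise to $\Phi$ as $\varepsilon\to0$. ∎
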